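# Complexity of sampling random utility models conditioned on a partial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of completing a partial order on $n$ items to a full ranking drawn from the conditional law of a random utility model. This is the imputation step in learning from incomplete preferences. For the Plackett–Luce model we give a sampler that reaches total variation error $\varepsilon$ in $O(n^2\log\frac n\varepsilon)$ expected operations, for every partial order and all weights. The bound is independent of the weights and optimal up to the logarithm. It was previously known for equal weights. For the Thurstone model with arbitrary means and variances the cost is $\widetilde O(n\Lambda)$, where $\Lambda$ is $n$ plus the negative log-likelihood of the observed order. For general log-concave noise it is $\widetilde O(n\Lambda^2)$.

## 1 Introduction and Main Results

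Random utility models are a standard description of rankings in machine learning, econometrics and social choice. Each item receives an independent random score, and the items are sorted by score. Exponential scores give the Plackett–Luce model, and Gaussian scores give the Thurstone model. Data often reveal only some of the comparisons in a ranking, so that an observation is a partial order. Its likelihood is #P-hard to compute even when the scores are identically distributed [7]. Monte Carlo EM, stochastic likelihood gradients and Bayesian prediction therefore rely on sampling the scores conditioned on the observation [5, 14].

For identically distributed scores, this amounts to sampling a uniform linear extension, which was recently achieved in $O(n^2\log\frac n\varepsilon)$ operations [23]. In a learning problem the items differ, often by many orders of magnitude, and the observation may contradict the current parameters. The conditional law then has many length scales, and contradicted items press against each other. We show that for the Plackett–Luce model these effects cost only a constant factor, and we bound their cost for other log-concave models.

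### 1.1 Algorithm and Assumptions

Let $\prec$ be a strict partial order on $[n]$, $n\ge2$, where $i\prec j$ means that $i$ was observed ahead of $j$. A labelling of the items is *natural* if $i\prec j$ implies $i<j$. The scores $X_i$ are independent, with densities proportional to $e^{-U_i}$ on an open interval $I$, and smaller scores are ranked first. Put
$$\mathcal C=\{x\in I^n: x_i<x_j\text{ whenever }i\prec j\},\qquad H(x)=\sum_iU_i(x_i).$$
The likelihood of the observation is $L=\mathbb P(X\in\mathcal C)$. The target is the conditional law
$$\pi(dx)=Z^{-1}e^{-H(x)}\mathbf 1_{\mathcal C}(x)\,dx .$$
Sorting a sample from $\pi$ gives the desired ranking. We work under one of two assumptions.

**Assumption 1 (Plackett–Luce).** $I=(0,\infty)$ and $U_i(s)=w_is$, with arbitrary $w_i>0$.

In this case a ranking $\sigma$ has prior probability $\prod_k w_{\sigma_k}/(w_{\sigma_k}+\dots+w_{\sigma_n})$.

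**Assumption 2 (log-concave scores).** $I=\mathbb R$, and each $U_i:\mathbb R\to[0,\infty)$ is convex and vanishes at exactly one point. We are given $\Gamma\ge2$ such that $U_i\le\Gamma$ on $[0,1]$ and $\int e^{-U_i}\le\Gamma$ for all $i$.

Under Assumption 2, let $\kappa\ge1$ be such that every $U_i$ is $m_i$-strongly convex and $\kappa m_i$-smooth for some $m_i>0$. Set $\kappa=\infty$ if there is no such number. The $m_i$ need not be comparable, so the Thurstone model has $\kappa=1$ for all means and variances. Logistic and Laplace noise are covered with $\kappa=\infty$.

We charge unit cost for a query "is $i\prec j$?", for an arithmetic operation or comparison on reals, and for drawing a uniform or exponential variable. Under Assumption 2 we also charge unit cost for evaluating $U_i$ or $U_i'$ and for solving $U_i(s)=c$. For Gaussian scores the last operation is a square root.

Both samplers are built from one operation. To *push* item $i$ up or down, move $x_i$ continuously in that direction with the other coordinates fixed. The moving item passes incomparable items. When it meets a comparable item it stops, and that item continues in the same direction.

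We parametrize this path by the value $s$ of the moving coordinate. Write $x(s)$ for the configuration and $i(s)$ for the moving item, and put
$$W(s)=H(x(s)),\qquad V(s)=U_{i(s)}(s).$$
The function $W$ is continuous, with $W'(s)=U_{i(s)}'(s)$ almost everywhere. It is convex between handovers, but need not be convex globally. The *mirror point* $s^*$ of $s$ is found by moving from $s$ in the direction in which $W$ decreases, until $W$ first returns to the value $W(s)$. Under Assumption 1, $W$ is increasing and we set $s^*=0$.

The *push process* with parameter $K$ is the Markov jump process in which every item $i$, with $s=x_i$, makes the following moves.

- **Climb.** At rate $1$ for each direction, draw $E\sim\mathrm{Exp}(1)$ and push until $W$ first reaches $W(s)+E$.
- **Fall.** At rate $|W'(s)|\,|s-s^*|$, push to a uniform point between $s$ and $s^*$.
- **Mirror.** At rate $K\bigl(V(s)+V(s^*)\,|W'(s)|/|W'(s^*)|\bigr)$, push to $s^*$.

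Under Assumption 1 we omit downward climbs and mirror moves. The rates are defined outside a null set of configurations, on which we set them to zero.

> **Algorithm 1 (Plackett–Luce).** Input: terminal time $T$.
>
> 1. Compute $\bar w_i=\max\{w_j:j\succeq i\}$. Label the items by decreasing $\bar w_i$, breaking ties by increasing number of predecessors. This labelling is natural.
> 2. Set $t=0$ and $x_i=\sum_{j\le i}E_j/(n\bar w_j)$, with independent $E_j\sim \mathrm{Exp}(1)$.
> 3. Set $R=n+\sum_iw_ix_i$ and add to $t$ an exponential variable of rate $R$. If $t>T$, return $x$.
> 4. With probability $n/R$, choose $i$ uniformly and push it up until $\sum_jw_jx_j$ has grown by an $\mathrm{Exp}(1)$ amount. Otherwise choose $i$ with probability proportional to $w_ix_i$, and push it down to a uniform point of $(0,x_i)$.
> 5. Go to Step 3.

> **Algorithm 2 (log-concave scores).** Input: terminal time $T$, parameter $K$.
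>
> 1. Label the items naturally. Let $x_1<\dots<x_n$ be sorted independent uniform points of $(0,1)$.
> 2. Set $M=\lceil\log_2\Gamma\rceil$ and $\beta_j=2^{j-M}$. For $j=0,\dots,M-1$, run the push process for the potentials $\beta_jU_i$ for time $4$.
> 3. Run the push process for the potentials $U_i$ for time $T$, and return $x$.

### 1.2 Main Results

Throughout, $\varepsilon\in(0,\frac12)$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $T=\log(\varepsilon^{-2}n\log n)$ returns a point whose law $\rho$ satisfies*
$$\mathrm{KL}(\rho\,\|\,\pi)\le2\varepsilon^2,\qquad \mathrm{TV}(\rho,\pi)\le\varepsilon .$$
*It makes at most $4nT+2n\log n$ moves in expectation. Its expected cost is $O(n^2\log\frac n\varepsilon)$, with a universal constant.*

**Remark 1.1.** A standard argument shows that $\Omega(n^2)$ queries are necessary for fixed $\varepsilon<\frac14$. Take equal weights, and compare the empty order with the order whose only relation is $i\prec j$. A correct sampler ranks $i$ ahead of $j$ with probability at most $\frac12+\varepsilon$ in the first case, and at least $1-\varepsilon$ in the second. On the empty order it must therefore query each pair with probability at least $\frac12-2\varepsilon$.

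**Theorem 2.** *Under Assumption 2, let $\Lambda=n+\log\frac1L$ and $K\ge\min\{\kappa,32\Lambda\}$. For a universal constant $C$, Algorithm 2 with $T=C\log^2\frac n\varepsilon$ returns a point whose law is within total variation distance $\varepsilon$ of $\pi$. Its expected cost is*
$$O\Bigl(Kn\log n\,\bigl(\Lambda\log^2\tfrac n\varepsilon+n\log\Gamma\bigr)\Bigr).$$

Neither theorem assumes a warm start. With $K=\kappa$, Algorithm 2 needs no knowledge of $L$. Otherwise it needs an upper bound on $\Lambda$. The next corollary gives two common situations in which $\Lambda$ is nearly linear in $n$. The notation $\widetilde O$ hides powers of logarithms of $n$, $\Gamma$, $1/\varepsilon$ and $1/\delta$.

**Corollary 1.2.** *Let Assumption 2 hold.*

*(a) Suppose a ranking is drawn from the model, and $\prec$ is any partial order consistent with it, possibly chosen after seeing it. With probability at least $1-\delta$ over the ranking, an $\varepsilon$-accurate sample from $\pi$ has expected cost $\widetilde O(n^2\min\{\kappa,n\})$.*

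*(b) Suppose $N$ partial orders have total log-likelihood at least as large under the model as under uniformly random rankings. Then drawing one $\varepsilon$-accurate sample for each has total expected cost $\widetilde O(\kappa Nn^2)$.*

*Proof.* For (a), $L$ is at least the probability of the drawn ranking. Rankings of probability below $\delta/n!$ have total mass at most $\delta$. Outside this event $\Lambda\le n+\log(n!/\delta)$, and we choose $K$ accordingly. For (b), the uniform model gives each order likelihood at least $1/n!$. The average of $\Lambda$ is thus at most $n+\log n!$, and we sum the bound of Theorem 2 with $K=\kappa$. ∎

In particular, the imputation step for the Thurstone model has nearly quadratic cost per observation at every parameter that fits the data as well as the uniform model does.

Two properties of the process account for these bounds:

- Although $W$ is not convex, a triangular transport map onto $\pi$ is monotone along every push. This yields entropy decay at a rate that does not depend on the order or on the scales of the scores.
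- Some jump rates can be very large, but each large rate belongs to the time reversal of a move whose rate is controlled. The excess number of reversed moves is bounded by the entropy they dissipate.

### 1.3 Previous Works

Azari Soufiani, Parkes and Xia [5] fit random utility models by Monte Carlo EM with a Gibbs sampler. Conditioning on arbitrary pairwise preferences was studied for the Mallows model in [17]. For the Plackett–Luce model it was studied by Liu, Zhao, Liao, Lu and Xia [14], who propose two samplers and prove one of them efficient for a class of preferences. Tractable likelihoods are available for structured orders, such as ordered partitions [18, 25].

Since $\pi$ is log-concave, general-purpose samplers [12, 13, 15] give polynomial bounds. They use $\widetilde O(n^2)$ density evaluations even from a warm start in isotropic position. Checking the constraints of a dense order takes order $n^2$ operations per evaluation, so a direct application costs $\widetilde O(n^4)$ before rounding and initialization are counted.

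For uniform linear extensions, the bound $O(n^3\log n)$ of Bubley and Dyer [8] stood for a long time; see also [10, 24]. Ayyer, Schilling and Thiéry [4] introduced a random-to-random chain and conjectured that it mixes in $O(n\log n)$ steps. Wang [23] proved this for that chain and for the uniform promotion chain, obtaining a sampler of cost $O(n^2\log\frac n\varepsilon)$. This is the closest earlier result, and we claim no novelty for the equal-weight case of Theorem 1.

The weighted promotion chain of Ayyer, Klee and Schilling [2] has the conditioned Plackett–Luce law as its stationary distribution, up to reversal of the order. Its convergence was analyzed for special families of orders in [3, 21]. Its mixing time cannot be bounded independently of the weights. On the empty order, two items of weight $1$ keep their relative order until one of them is selected, which takes about $\frac12\sum_iw_i$ steps. To our knowledge, no nearly quadratic bound was known for arbitrary weights and orders, or for the Thurstone model in the generality of Theorem 2.

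Several of our ingredients are borrowed. The handover rule is that of event-chain Monte Carlo [6], and the rankings visited by a push form the paths used in [4]. Stopping after an exponential energy budget is familiar from [20]. The fall and mirror moves are forms of slice sampling and overrelaxed slice sampling [19]. Ascolani, Lavenant and Zanella [1] used Knothe's triangular map [11] to prove entropy contraction for the Gibbs sampler. Separating a dimension-free convergence rate from a count of exactly simulated single-coordinate events is as in the analysis of the zigzag sampler in [16]. Annealing in the temperature is standard [15].

## 2 Strategy of the Proof

We decompose $\pi$ into one-dimensional intervals, on which reversibility is explicit. We then bound the entropy by its dissipation, one interval at a time. The dissipation controls both the error and the number of moves. The four supporting lemmas are proved in the appendix.

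**Lines.** For a linear extension $\sigma=(\sigma_1,\dots,\sigma_n)$, let $\tau_k$ exchange $\sigma_k$ and $\sigma_{k+1}$ if they are incomparable, and do nothing otherwise. Each $\tau_k$ is an involution of the set of linear extensions.

A *line* $\ell$ consists of a linear extension $\sigma^1$ and points $y_1<\dots<y_{n-1}$ of $I$. Put $y_0=\inf I$, $y_n=\infty$ and $\sigma^{k+1}=\tau_k\sigma^k$. For $s\in(y_{k-1},y_k)$, let $x(s)$ be the configuration with ranking $\sigma^k$ and sorted values
$$y_1,\dots,y_{k-1},s,y_k,\dots,y_{n-1},$$
and let $i(s)=\sigma^k_k$. This is exactly the path of a push. We write $d\ell$ for counting measure in $\sigma^1$ times Lebesgue measure in $y$. For a function $\varphi$ of $(x,i)$, or of $x$ alone, $\varphi(s)$ denotes its value along the line.

**Slices.** A *slice* consists of a line $\ell$, a level $h\in\mathbb R$, and a connected component $(a,b)$ of $\{s\in I:W(s)<h\}$. Let $\nu$ be the measure on slices given by $Z^{-1}e^{-h}\,dh\,d\ell$ and counting measure on components. A sum $\sum_c$ runs over the endpoints of the slice that lie in $I$. Under Assumption 1 we have $a=0$, and the only term is $c=b$. Under Assumption 2 both endpoints occur, and they are mirror points of each other for $\nu$-almost every slice.

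Define a measure $Q$ on pairs of configurations by
$$\int\phi\,dQ=\int\sum_c\Bigl[\int_a^b\phi\bigl(x(s),x(c)\bigr)ds+\frac{KV(c)}{|W'(c)|}\,\phi\bigl(x(c),x(c^*)\bigr)\Bigr]d\nu,\tag{1}$$
where the second term is absent under Assumption 1. Let $Q^\top$ be its image under exchange of the two configurations. Let $q(x,dx')$ be the jump kernel of the push process.

**Lemma 2.1.** *For every Borel function $\varphi\ge0$,*
$$\sum_i\int\varphi(x,i)\,d\pi=\int\!\!\int_a^b\varphi(s)\,ds\,d\nu=\int\sum_c\frac{\varphi(c)}{|W'(c)|}\,d\nu.\tag{2}$$
*Moreover $\pi(dx)\,q(x,dx')=(Q+Q^\top)(dx,dx')$. The first marginal of $Q$ is $r\pi$, where $r=n$ under Assumption 1 and $r=2n+KH$ under Assumption 2.*

For a probability density $f$ with respect to $\pi$, put
$$\mathrm{Ent}(f)=\int f\log f\,d\pi,\qquad \mathcal D(f)=\int\Psi\bigl(f(x),f(x')\bigr)\,dQ,$$
where $\Psi(u,v)=(u-v)(\log u-\log v)$. We set $\Psi(0,0)=0$, and $\Psi=\infty$ if exactly one argument vanishes.

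The next lemma provides the monotonicity that replaces convexity of $W$.

**Lemma 2.2.** *Let $f$ be a Borel probability density that is bounded and bounded away from zero. There are Borel functions $S_i:\mathcal C\to I$ and $J_i:\mathcal C\to(0,\infty)$ such that*
$$\log f(x)=\sum_i\bigl[\log J_i(x)+U_i(x_i)-U_i(S_i(x))\bigr],\tag{3}$$
*and each of the $3n$ terms is $f\pi$-integrable. Along every line, the function $S(s)=S_{i(s)}(x(s))$ is increasing. Its derivative equals $J(s)=J_{i(s)}(x(s))$ almost everywhere.*

We can now prove the central estimate.

**Proposition 2.3.** *Every probability density $f$ satisfies*
$$\mathrm{Ent}(f)\le\mathcal D(f)+\eta\int Hf\,d\pi.\tag{4}$$
*Here $\eta=0$ under Assumption 1, and also under Assumption 2 when $K\ge\kappa$. In the remaining case $\eta=1/(4K)$.*

*Proof.* Suppose first that $f$ is as in Lemma 2.2. Put $\Delta(s)=U_{i(s)}(s)-U_{i(s)}(S(s))$. Integrate (3) against $f\pi$. Use the first identity in (2) for the terms $\log J_i$, and the second for the other terms. All integrals converge absolutely, and we obtain
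$$\mathrm{Ent}(f)=\int G\,d\nu,\qquad G=\int_a^bf\log J\,ds+\sum_c\frac{f(c)\Delta(c)}{|W'(c)|}.\tag{5}$$
For $u,F,J>0$, the inequality $\log z\le z-1$ at $z=FJ/u$ gives
$$u\log J\le\Bigl(u\log\frac uF-u+F\Bigr)+F(J-1)\le\Psi(u,F)+F(J-1).\tag{6}$$
The last step adds the nonnegative quantity $F\log\frac Fu-F+u$.

*Under Assumption 1,* take $F=f(b)$. Since $S$ is positive and increasing, $\int_0^bJ\,ds\le S(b)$. Thus
$$\int_0^bf\log J\,ds\le\int_0^b\Psi\bigl(f(s),f(b)\bigr)ds+f(b)\bigl(S(b)-b\bigr).$$
The potentials are linear, so $\Delta(b)/W'(b)=b-S(b)$, whatever the weight of the item moving at $b$. The endpoint term of $G$ therefore cancels the last term exactly. Integrating over slices gives $\mathrm{Ent}(f)\le\mathcal D(f)$.

*Under Assumption 2,* take $F=\min\{f(a),f(b)\}$ and put $\lambda_c=F/f(c)\in(0,1]$. We have $\int_a^bJ\,ds\le S(b)-S(a)$, and $W'(a)<0<W'(b)$ for almost every slice. Hence (6) gives
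$$G\le\int_a^b\Psi\bigl(f(s),F\bigr)ds+\sum_c\frac{f(c)}{|W'(c)|}\Bigl[\Delta(c)+\lambda_cW'(c)\bigl(S(c)-c\bigr)\Bigr].\tag{7}$$
We claim that each $U=U_i$ satisfies, at every point $c$ of differentiability,
$$U(c)-U(z)+\lambda U'(c)(z-c)\le\bigl(K(1-\lambda)^2+\eta\bigr)U(c)\qquad(z\in\mathbb R,\ 0\le\lambda\le1).\tag{8}$$
If $K\ge\kappa$, strong convexity bounds the left side by
$$-(1-\lambda)U'(c)(z-c)-\frac{m_i}2(z-c)^2\le\frac{(1-\lambda)^2U'(c)^2}{2m_i}.$$
Smoothness and $U\ge0$ give $U'(c)^2\le2\kappa m_iU(c)$, which proves (8) with $\eta=0$. In general, the left side of (8) equals
$$\lambda\bigl[U(c)-U(z)+U'(c)(z-c)\bigr]+(1-\lambda)\bigl[U(c)-U(z)\bigr].$$
By convexity and $U\ge0$ this is at most $(1-\lambda)U(c)$. Since $1-\lambda\le K(1-\lambda)^2+\frac1{4K}$, the claim follows.

Next, $1-\lambda\le\log\frac1\lambda$ implies $f(c)(1-\lambda_c)^2\le\Psi(f(a),f(b))$. Also $\Psi(f(s),F)\le\sum_c\Psi(f(s),f(c))$. Inserting these bounds and (8) into (7) yields
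$$G\le\sum_c\Bigl[\int_a^b\Psi\bigl(f(s),f(c)\bigr)ds+\frac{KV(c)}{|W'(c)|}\Psi\bigl(f(c),f(c^*)\bigr)\Bigr]+\eta\sum_c\frac{f(c)V(c)}{|W'(c)|}.$$
By (1) and (2), integration over slices gives (4).

For general $f$, clip $f$ to $[1/k,k]$, normalize, and let $k\to\infty$. Clipping does not increase $\Psi$, the functional $\mathcal D$ is homogeneous of degree one, and the normalizing constants tend to $1$. Fatou's lemma applies to the entropy. When $\eta>0$ we may assume $\int Hf\,d\pi<\infty$, and the last term converges by domination with $H(f+1)$. ∎

The remaining two lemmas turn (4) into a running time.

**Lemma 2.4.** *The push process leaves $\pi$ invariant. Started from $f_0\pi$ with $\mathrm{Ent}(f_0)<\infty$, it does not explode, and its law $f_t\pi$ has nonincreasing entropy. The number $N_t$ of moves up to time $t$ satisfies*
$$\mathbb EN_t\le\mathrm{Ent}(f_0)+4\int_0^t\!\!\int rf_u\,d\pi\,du.\tag{9}$$
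*Suppose that $\mathcal D(f)\ge\alpha\,\mathrm{Ent}(f)-\gamma$ for all densities of finite entropy, where $\alpha>0$ and $\gamma\ge0$. Then*
$$\mathrm{Ent}(f_t)\le e^{-\alpha t}\,\mathrm{Ent}(f_0)+\gamma/\alpha.\tag{10}$$

**Lemma 2.5.** *Algorithm 1 can be implemented with $O(n^2)$ operations for setup and $O(n)$ per move. Algorithm 2 can be implemented with $O(n^2\log n)$ operations for setup and $O(n\log n)$ per move or change of temperature. Both bounds include recomputing all jump rates.*

*Proof of Theorem 1.* We first bound the initial entropy. For $x\in\mathcal C$ and $j\succeq i$ we have $w_jx_i\le w_jx_j\le H(x)$. Hence $\bar w_ix_i\le H(x)$ for every $i$. Averaging over $i$ and integrating,
$$Z\le\int_{(0,\infty)^n}e^{-\frac1n\sum_i\bar w_ix_i}\,dx=\prod_i\frac n{\bar w_i}.$$
The initial point has increasing coordinates, so it lies in $\mathcal C$. Its increments are independent exponentials, so its differential entropy is $n-\sum_i\log(n\bar w_i)$. Since $\bar w_1\ge\dots\ge\bar w_n$, we have $\mathbb Ex_i\le1/\bar w_i\le1/w_i$, and therefore $\mathbb EH\le n$. It follows that
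$$\mathrm{Ent}(f_0)=-n+\sum_i\log(n\bar w_i)+\mathbb EH+\log Z\le2n\log n.$$

Proposition 2.3 and (10) give $\mathrm{Ent}(f_T)\le2e^{-T}n\log n=2\varepsilon^2$. Pinsker's inequality gives the total variation bound. By (9) with $r=n$, we have $\mathbb EN_T\le2n\log n+4nT$. Lemma 2.5 gives the cost. ∎

*Proof of Theorem 2.* Let $\pi_\beta=Z_\beta^{-1}e^{-\beta H}\mathbf 1_{\mathcal C}\,dx$ for $0<\beta\le1$. The preceding lemmas and proposition do not involve $\Gamma$. They apply to the potentials $\beta U_i$ with the same $\kappa$.

*Step 1: energy bounds.* Let $H_*=H(x_*)$ be the minimum of $H$ on the closure of $\mathcal C$. The map $x\mapsto(x+x_*)/2$ sends $\mathcal C$ into itself and at least halves $H-H_*$. Changing variables gives
$$\mathbb E_{\pi_\beta}e^{\beta(H-H_*)/2}\le2^n.$$
By the variational formula for relative entropy, every law $\rho$ satisfies
$$\mathbb E_\rho\bigl[\beta(H-H_*)\bigr]\le2\,\mathrm{KL}(\rho\,\|\,\pi_\beta)+2n\log2.\tag{11}$$
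The same change of variables on $\mathbb R^n$ shows that the unconditioned scores satisfy $\mathbb Ee^{H(X)/2}\le2^n$. Thus $L\le\mathbb P(H(X)\ge H_*)\le2^ne^{-H_*/2}$, which gives $H_*\le2\Lambda$. Consequently
$$\mathbb E_\rho[\beta H]\le2\beta\Lambda+2n+2\,\mathrm{KL}(\rho\,\|\,\pi_\beta).\tag{12}$$

Our choice of $K$ ensures $\eta\le1/(128\Lambda)$. Combining (4) with (12), we get $\mathcal D(f)\ge\frac12\mathrm{Ent}(f)-\frac1{32}$ at every temperature. By (10),
$$\mathrm{Ent}(f_t)\le e^{-t/2}\,\mathrm{Ent}(f_0)+\tfrac1{16}.\tag{13}$$

*Step 2: annealing.* Let $k_j$ be the relative entropy with respect to $\pi_{\beta_j}$ at the start of stage $j$, where stage $M$ is the final run. If $\theta_i$ is the zero of $U_i$, then $U_i(\theta_i+\beta z)\le\beta U_i(\theta_i+z)$. Hence $\int e^{-\beta U_i}\le\Gamma/\beta$. Since $\frac1{2\Gamma}\le\beta_0\le\frac1\Gamma$,
$$k_0=\log n!+\beta_0\mathbb EH+\log Z_{\beta_0}\le n\log(2en\Gamma^2).$$
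Using $Z_{2\beta}\le e^{-\beta H_*}Z_\beta$ and (11),
$$\mathrm{KL}(\rho\,\|\,\pi_{2\beta})\le\mathrm{KL}(\rho\,\|\,\pi_\beta)+\mathbb E_\rho\bigl[\beta(H-H_*)\bigr]\le3\,\mathrm{KL}(\rho\,\|\,\pi_\beta)+2n\log2.$$
Together with (13) at $t=4$, this gives $k_{j+1}\le\frac12k_j+2n$. Therefore
$$k_j\le2^{-j}k_0+4n,\qquad k_M=O(n\log n).\tag{14}$$

*Step 3: accuracy.* After time $2\log(1+16k_M)$ in the final stage, the entropy is at most $\frac18$, and it stays so. We remove the constant error in (13) by linearity.

Suppose the current law $f\pi$ has total variation distance $d\ge\varepsilon$ from $\pi$. Write $f-1=d(f_+-f_-)$, with probability densities $f_+=(f-1)_+/d$ and $f_-=(1-f)_+/d$. Since $\int f(\log f)_+\,d\pi\le\mathrm{Ent}(f)+1/e\le1$, we have
$$\mathrm{Ent}(f_\pm)\le\log\frac1d+\frac1d\le\frac2\varepsilon.$$
Run the process from $f_+\pi$ and from $f_-\pi$ for time $2\log(32/\varepsilon)$. By (13) and Pinsker's inequality, both laws are then within $\frac14$ of $\pi$, and so within $\frac12$ of each other. The law started from $f\pi$ is therefore within $d/2$ of $\pi$.

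Total variation distance to $\pi$ never increases, so $\lceil\log_2\frac1\varepsilon\rceil$ such periods suffice. They fit within $T=C\log^2\frac n\varepsilon$.

*Step 4: cost.* Apply (9) with $r=2n+K\beta_jH$, and use (12) and $K\ge1$. Stage $j<M$ makes $O(K(\beta_j\Lambda+n+k_j))$ moves in expectation. By (13), the final stage makes $O(K(\Lambda T+k_M))$. Summing with (14) gives
$$O\bigl(K(\Lambda T+n\log(n\Gamma))\bigr)=O\bigl(K(\Lambda\log^2\tfrac n\varepsilon+n\log\Gamma)\bigr)$$
moves. Lemma 2.5 completes the proof. ∎

## 3 Discussion

Theorem 1 determines the worst-case complexity of conditional Plackett–Luce sampling up to one logarithmic factor. Our bounds count real arithmetic operations, and we have not analyzed rounding errors. The lower bound concerns query access to the order. It leaves room for faster samplers when the order is given by a short list of comparisons.

Theorem 2 is less complete in two respects. First, its cost grows with $\log\frac1L$, so it does not give a nearly quadratic bound at parameters that contradict the data very strongly. Removing this term appears to need a further idea. As a common Gaussian variance tends to zero, $\pi$ concentrates at the isotonic regression of the means. A sampler without the term would therefore solve isotonic regression on an arbitrary order in almost quadratic time. That running time is attainable with minimum-cost flow methods [9], which suggests the following.

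**Conjecture 1.** *For the Thurstone model and any partial order, $\pi$ can be sampled to total variation error $\varepsilon$ in $n^{2+o(1)}\,\mathrm{polylog}(\Gamma/\varepsilon)$ operations.*

Second, for noise with nearly linear potential in the tails, such as logistic noise, Corollary 1.2(a) is cubic. Heuristically, many items can then press against each other with no net force on the group, and pushes move such a group only diffusively. Moves that translate whole groups might help with both questions.

## Appendix A. Proof of Lemma 2.1

Consider the map $(\ell,s)\mapsto(x(s),i(s))$, where $s\notin\{y_1,\dots,y_{n-1}\}$. It is a bijection onto the pairs $(x,i)$ with $x\in\mathcal C$ having distinct coordinates. Indeed, $s=x_i$, and $y$ lists the other values. If $i$ has rank $k$, then $\sigma^k$ is the ranking of $x$, and $\sigma^1=\tau_1\cdots\tau_{k-1}\sigma^k$. Locally the map only permutes coordinates, so it preserves measure:
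$$\sum_i\int\varphi(x,i)\,d\pi=Z^{-1}\int\!\!\int_I\varphi(s)e^{-W(s)}\,ds\,d\ell.\tag{15}$$
Writing $e^{-W(s)}=\int_{W(s)}^\infty e^{-h}dh$ gives the first identity in (2).

On a fixed line, $W$ is locally Lipschitz and strictly monotone on each of finitely many intervals. Its derivative exists and is nonzero outside a countable set. Discard the levels attained on that set and at the points $y_k$. At every other level $h$, each solution of $W(c)=h$ is an endpoint of exactly one slice. Substituting $h=W(s)$ on each interval of monotonicity in (15) gives the second identity in (2).

Let $Q_1$ and $Q_2$ be the two terms of (1). In the derivation of the first identity, the level given $(\ell,s)$ is $W(s)+E$ with $E\sim\mathrm{Exp}(1)$. The endpoints of the slice are then the destinations of the climbs. So $Q_1$ is $\pi$ times the climb kernel.

For the other terms we apply the second identity, noting that almost every pair $(\ell,c)$ determines its slice.

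- The measure $Q_1^\top$ is $\pi$ times the kernel that sends $c$ to $s\in(a,b)$ with intensity $|W'(c)|\,ds$. This is the fall.
- The measure $Q_2$ sends $c$ to $c^*$ at rate $KV(c)$.
- The measure $Q_2^\top$ sends $c$ to $c^*$ at rate $KV(c^*)|W'(c)|/|W'(c^*)|$.

The last two rates add up to the mirror rate. Finally, summing the rates of $Q_1$ and $Q_2$ over items gives $r$. ∎

## Appendix B. Proof of Lemma 2.2

Label the items naturally and put $\rho=f\pi$. We use the same letters for measures and their Lebesgue densities. Since $I$ is unbounded above, the projection $\mathcal C_i$ of $\mathcal C$ onto the first $i$ coordinates is defined by the relations among $1,\dots,i$ alone. The marginal density of $\pi$ is positive and finite on this open convex set. It is log-concave by Prékopa's theorem on marginals [22], and hence continuous there.

For each $x_{<i}\in\mathcal C_{i-1}$, the conditional density $\pi_i(\cdot\mid x_{<i})$ is therefore positive and continuous on the half-line $(\max_{j\prec i}x_j,\infty)$, and zero elsewhere. An empty maximum is read as $\inf I$. The conditional density $\rho_i(\cdot\mid x_{<i})$ is within constant factors of it.

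Define the Knothe map recursively by
$$\int_{-\infty}^{S_i(x)}\pi_i\bigl(z\mid S_{<i}(x)\bigr)dz=\int_{-\infty}^{x_i}\rho_i(z\mid x_{<i})\,dz,$$
and put
$$J_i(x)=\frac{\rho_i(x_i\mid x_{<i})}{\pi_i(S_i(x)\mid S_{<i}(x))}.$$
By construction, $\mathbf S=(S_1,\dots,S_n)$ maps $\mathcal C$ into $\mathcal C$ and sends $\rho$ to $\pi$. The function $S_i$ depends only on $x_1,\dots,x_i$. For every fixed $x_{<i}$ it is increasing in $x_i$, with derivative $J_i$ almost everywhere. Multiplying the definitions gives
$$\prod_iJ_i(x)=\frac{f(x)\pi(x)}{\pi(\mathbf S(x))},$$
which is (3).

The logarithm of a log-concave probability density is integrable against that density. Applying this to consecutive marginals shows that $\log\pi_i(x_i\mid x_{<i})$ is $\pi$-integrable. So is $U_i(x_i)$, since $\pi$ is bounded by a multiple of the prior. As $f$ is bounded above and below, and $\mathbf S$ sends $\rho$ to $\pi$, every term in (3) is $\rho$-integrable.

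Now fix a line. While item $i$ is moving, only $x_i$ changes. On such a stretch $S(s)$ is increasing, with derivative $J(s)$ almost everywhere.

Suppose $i$ hands over to $j$ at the value $y$. Then $i\prec j$, and so $i<j$. Take $s<y<s'$ in the two adjacent stretches. The configurations $x(s)$ and $x(s')$ differ only in coordinates $i$ and $j$, and $x_i(s)=s<y=x_i(s')$. Since $S_i$ does not depend on $x_j$,
$$S(s)=S_i(x(s))\le S_i(x(s'))<S_j(x(s'))=S(s').$$
The strict inequality holds because $\mathbf S(x(s'))\in\mathcal C$. Thus $S$ is increasing along the whole line. ∎

## Appendix C. Proof of Lemma 2.4

By Lemma 2.1, $Q$ is finite and both of its marginals are absolutely continuous with respect to $\pi$. Let $R(x)=q(x,\mathcal C)$ and $A_m=\{R\le m\}$. Consider the truncated process that suppresses every jump unless both of its ends lie in $A_m$. Its generator is bounded and symmetric in $L^2(\pi)$, so it preserves $\pi$. Let $f_t^m$ be its density, and let $\mathcal D_m$ be $\mathcal D$ with $Q$ restricted to $A_m\times A_m$. Then
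$$\mathrm{Ent}(f^m_t)+\int_0^t\mathcal D_m(f^m_u)\,du\le\mathrm{Ent}(f_0).\tag{16}$$
If $f_0$ is bounded above and below, differentiation gives (16) with equality. The general case follows by clipping $f_0$, using contraction in $L^1(\pi)$ and Fatou's lemma.

Couple the truncated and the original process until the first suppressed jump. Started from $\pi$, the expected number of suppressed jumps by time $t$ is $2t\,Q((A_m\times A_m)^c)$, which tends to zero. The probability of decoupling by time $t$ therefore tends to zero under $\pi$, and hence under every absolutely continuous initial law. It follows that the original process does not explode, that it preserves $\pi$, and that $f_u^m\to f_u$ in $L^1(\pi)$ for each $u$.

The function $\Psi$ is nonnegative and lower semicontinuous, and $z\log z$ is bounded below. We may thus pass to the limit in (16) by Fatou's lemma. By the Markov property,
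$$\mathrm{Ent}(f_t)+\int_{t'}^t\mathcal D(f_u)\,du\le\mathrm{Ent}(f_{t'})\qquad(0\le t'\le t).\tag{17}$$
In particular the entropy is nonincreasing. If $\mathcal D\ge\alpha\,\mathrm{Ent}-\gamma$, then $g(t)=\mathrm{Ent}(f_t)-\gamma/\alpha$ satisfies $(1+\alpha(t-t'))g(t)\le g(t')$. Iterating over finer and finer partitions gives (10).

To count moves, note that
$$u+v\le4u+\Psi(u,v)\qquad(u,v\ge0).$$
This is clear if $v\le eu$, and otherwise $\Psi(u,v)\ge v-u$. By Lemma 2.1,
$$\int Rf\,d\pi=\int\bigl(f(x)+f(x')\bigr)dQ\le4\int rf\,d\pi+\mathcal D(f).$$
Since $\mathbb EN_t=\int_0^t\int Rf_u\,d\pi\,du$, inequality (9) follows from (17). ∎

## Appendix D. Proof of Lemma 2.5

The numbers of predecessors, the values $\bar w_i$ and a natural labelling are found with $O(n^2)$ operations. We keep the items in an array sorted by value. A push walks along this array and makes one order query per value passed. Between consecutive values $W$ is convex. A climb therefore ends in the first gap whose far end reaches the required level, or in the final unbounded gap. Its endpoint is found by solving one equation $U_j(s)=c$.

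Every move thus takes $O(n)$ operations once the rates and mirror points are known. Under Assumption 1 the rates are $1$ and $w_ix_i$, which proves the first claim.

Under Assumption 2 we must recompute all $n$ mirror points after each move. For every item $j$ we maintain two balanced search trees. One holds the values of the successors of $j$, and the other holds the values of its predecessors. The trees do not record which item owns a value. Building them costs $O(n^2\log n)$.

Consider an upward move; downward moves are symmetric. The displaced items form a chain $i_1\prec\dots\prec i_k$. Their values change from $z_1,\dots,z_k$ to $z_2,\dots,z_{k+1}$, where $z_{k+1}$ is the endpoint of the push. For any item $j$, transitivity gives two facts.

- The successors of $j$ in the chain, if there are any, form a suffix $i_p,\dots,i_k$. Its successor tree loses $z_p$ and gains $z_{k+1}$.
- The predecessors of $j$ in the chain, if there are any, form a prefix $i_1,\dots,i_p$. Its predecessor tree loses $z_1$ and gains $z_{p+1}$.

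In each case $p$ is found by binary search. All trees are therefore updated in $O(n\log n)$ operations, however long the chain is.

From the trees and the sorted array we obtain the lowest successor $u(j)$ of every non-maximal item, again in $O(n\log n)$ operations. An upward push from $i$ moves $i,u(i),u^2(i),\dots$ in turn. While $j$ moves, $W$ changes by
$$d_j=U_j(x_{u(j)})-U_j(x_j).$$
Suppose $U_i'(x_i)<0$, so that the mirror point lies above $x_i$. By convexity on each stretch, it lies in the first stretch at whose end the partial sum $d_i+d_{u(i)}+\cdots$ is nonnegative. If there is none, it lies in the final unbounded stretch.

For every $j$ and every $p\le\log_2n$, store $u^{2^p}(j)$ when it exists. Store also the sum and the largest partial sum of the increments over these $2^p$ steps. The tables are built by doubling in $O(n\log n)$ operations. They locate the required stretch in $O(\log n)$ operations per item, and one equation then gives the mirror point. Items with $U_i'(x_i)>0$ are treated in the same way, using highest predecessors. This determines all rates. A change of temperature requires only the same recomputation. ∎
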